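\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\El}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{Expectation Propagation in well-specified Gaussian process models:\\ contraction rates and exactness without log-concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Expectation Propagation (EP) is best known for its accuracy in Gaussian process models, where there are as many unknowns as observations. The large-data theory of Dehaene and Barthelm\'e does not reach this case. We treat it for well-specified models with one latent value per observation. The likelihood need not be log-concave. We assume that it is bounded, that the curvature of its negative logarithm is bounded above, and that some statistic of the observation responds monotonically to the latent value.

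For every kernel and every design, each EP fixed point whose log-evidence is at least the Gaussian variational lower bound contracts around the truth at the rate given by the usual prior mass condition. This rate is minimax for a Mat\'ern prior of matching smoothness. For log-concave likelihoods the conclusion holds for all fixed points. If the log-likelihood also has bounded second and third derivatives and leverages are small, the fixed points of largest evidence approach the whole posterior process in total variation. This covers matching Mat\'ern priors on a grid when the smoothness exceeds half the input dimension. Our results concern fixed points, and we do not prove that the iteration converges.
\end{abstract}

\section*{Introduction}

Expectation Propagation \cite{minka} approximates a posterior by replacing each likelihood term with a Gaussian factor. Much of its reputation comes from Gaussian process (GP) classification \cite{kuss} and robust GP regression \cite{jylanki}. Both are non-parametric problems, and in the second the posterior can have many modes.

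Dehaene and Barthelm\'e \cite{db} showed that in fixed dimension EP approaches Newton's method as data accumulate. They deduced that one of its fixed points is asymptotically exact. They also showed that every sharp mode carries a fixed point, and observed wide fixed points that belong to no mode. Their bounds grow with the dimension. They left open whether EP behaves correctly in non-parametric models, and how it compares with the canonical Gaussian approximation (CGA) at the mode. Later error bounds in this line concern strongly log-concave sites \cite{db2} or parametric empirical likelihood \cite{epel}.

For other methods the non-parametric theory is well developed. Exact GP posteriors contract at a rate set by the prior mass near the truth \cite{vdv08,vdv11}, and variational Bayes obeys similar results \cite{zg,ar}. To our knowledge, no such theorem has been published for EP. The proofs for variational Bayes use the fact that the data enter its objective through an expectation under the approximation. In EP each observation is judged under its own hybrid distribution, which has already been fitted to that observation. The objective is therefore non-linear in the approximation, and it depends on a covariance matrix with order $n^2$ entries.

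We show that this freedom does not lead to overfitting. Our main result, Theorem \ref{thm:main}, bounds the EP evidence of all Gaussians at once, with constants that depend on the likelihood alone. In a well-specified model satisfying the two assumptions of section \ref{sec:ass}, a Gaussian with competitive evidence must be both well centered and narrow. Contraction rates follow. With more smoothness and small leverages, Theorem \ref{thm:exact} adds exactness in total variation and compares EP with every other Gaussian approximation.

Section \ref{sec:ev} extends the EP evidence to all Gaussians. Section \ref{sec:main} states the results and sketches their proofs. Section \ref{sec:cons} applies them to GP priors and shows that identifiability alone would not suffice. Section \ref{sec:concl} discusses limitations. Complete proofs are in section \ref{sec:proofs}.

\subsection*{Notation and background}

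\subsubsection*{Latent Gaussian models}

The latent vector $(u_1,\dots,u_n)$ has prior $\N(0,K)$, with $K_{ii}>0$ and $n\ge3$. We factor $K_{ij}=a_i\cdot a_j$ with $a_i\in\R^d$ and $d\le n$, so that $u_i=a_i\cdot x$ and $x$ has prior $\pi=\N(0,I)$. In a GP model, typically $d=n$.

For each $u$, $p_i(\cdot\,|\,u)$ is a positive probability density for observation $i$. The sites are $l_i(u)=p_i(y_i|u)=e^{-\phi_i(u)}$, and the posterior is
\[
p(x)=Z^{-1}\pi(x)\prod_i l_i(a_i\cdot x).
\]
For a Gaussian $q=\N(m,\Sigma)$, the law of $u_i$ is $q_i=\N(m_i,v_i)$, and $\sigma_i=\sqrt{v_i}$. Differential entropy is written $H$, and $H_0=\frac12\log(2\pi e)$.

The observations are independent, with $y_i\sim p_i(\cdot\,|\,u_i^\star)$ for a fixed vector $u^\star$. We put $\Lambda_\star=\sum_i\log l_i(u_i^\star)$. The error of $q$ is
\[
\rho(q)=\sum_{i=1}^n\min\{1,\ (m_i-u_i^\star)^2+v_i\},
\]
which accounts for both its center and its spread.

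\subsubsection*{Measures of complexity}

Let $G=\sum_i a_ia_i^T$ and $A=I+G$. Our bounds involve
\[
\Gamma=\log\det(I+K)=\log\det A,\qquad R=\Gamma+u^{\star T}(I+K)^{-1}u^\star .
\]
Standard Gaussian computations give
\begin{equation}\label{eq:R}
R=\Gamma+\min_w\Big\{|w|^2+\sum_i(a_i\cdot w-u_i^\star)^2\Big\}=-2\log\E_\pi e^{-|u-u^\star|^2/2}.
\end{equation}
The leverages are $\ell_i=a_i^TA^{-1}a_i$. We write $\ell=\max_i\ell_i$ and $d_{\rm eff}=\sum_i\ell_i\le\min(d,\Gamma)$. Note that $\log\det(I+bG)\le b\,\Gamma$ for $b\ge1$.

\subsubsection*{Classical inequalities}

Theorem \ref{thm:main} uses only elementary tools. The other proofs also use the following facts.
\begin{enumerate}
\item[(F1)] Any law $\nu$ admits a coupling $x\sim\nu$, $g\sim\pi$ with $\E|x-g|^2\le2\KL(\nu\|\pi)$ \cite{tal}.
\item[(F2)] If $\mu\propto e^{-V}$ on a convex set where $\nabla^2V\succeq Q\succ0$, then $\KL(\nu\|\mu)\le\frac12\E_\nu|Q^{-1/2}\nabla\log(\nu/\mu)|^2$ \cite{bgl}.
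\item[(F3)] For independent centered symmetric $d\times d$ matrices with $X_i^2\preceq B_i$, where the $B_i$ are deterministic, $P(\lambda_{\max}(\sum X_i)\ge s)\le d\exp(-s^2/(8\|\sum B_i\|))$ \cite{tropp}.
\item[(F4)] A log-concave density on $\R$ with variance $v$ is at most $v^{-1/2}$. Its third absolute central moment is at most a universal constant times $v^{3/2}$ \cite{lv}.
\item[(F5)] The total variation distance from a density $h$ to $\N(0,1)$ is at most the supremum of $|\E_h[f'(u)-uf(u)]|$ over bounded $2$-Lipschitz $f$ \cite{cgs}.
\end{enumerate}

\section{From fixed points to an evidence function}\label{sec:ev}

\subsection*{Classic EP}

EP uses approximations $q\propto\pi\prod_i\tilde l_i(u_i)$, where each $\log\tilde l_i$ is quadratic. The precision $\beta_i$ of $\tilde l_i$ may be negative. The cavity is $c_i\propto q_i/\tilde l_i$. The hybrid is $h_i=l_ic_i/Z_i$, where $Z_i=\int l_ic_i$. We call $q$ a \emph{fixed point} if every cavity is a proper Gaussian and every $h_i$ has the mean and variance of $q_i$.

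EP scales its factors as $\tilde l_i=Z_iq_i/c_i$ and reports the evidence $Z_{EP}=\int\pi\prod_i\tilde l_i$. Averaging the constant $\log(\pi\prod_i\tilde l_i/q)$ under $q$ gives
\begin{equation}\label{eq:zep}
\log Z_{EP}=\sum_i\big[\log Z_i+\KL(q_i\|c_i)\big]-\KL(q\|\pi).
\end{equation}

\subsection*{The evidence of an arbitrary Gaussian}

For a bounded site and $(m,\sigma)\in\R^2$, define the \emph{site score}
\begin{equation}\label{eq:S}
S_i(m,\sigma)=\sup_{\zeta}\big\{-\E\,\phi_i(m+\sigma\zeta)+H(\zeta)-H_0\big\}.
\end{equation}
The supremum is over real random variables of finite entropy with $\E\zeta=0$ and $\E\zeta^2\le1$. In particular $S_i(m,0)=-\phi_i(m)$. We set
\[
\Ev(q)=\sum_iS_i(m_i,\sigma_i)-\KL(q\|\pi).
\]
Up to sign, this is the EP free energy of \cite{minka,hz,ow} with the variance constraint relaxed to an inequality. The relaxation corresponds to keeping cavity precisions non-negative. Constraints of this kind are used in \cite{hl}.

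\begin{lem}[Properties of the site score]\label{lem:S}
Let $l=e^{-\phi}$ be bounded, with $\phi''\le M$.
\begin{enumerate}
\item[(i)] For $q=\N(m,\sigma^2)$ with $\sigma>0$, and every Gaussian density $c$,
\[
-\E_q\phi\ \le\ S(m,\sigma)\ \le\ \log\int lc+\KL(q\|c).
\]
If the hybrid $h\propto lc$ has the mean and variance of $q$, the upper bound is attained and equals $-\E_h\phi-\KL(h\|q)$.
\item[(ii)] $S(m,\sigma)+\frac M2(m^2+\sigma^2)$ is finite, convex on $\R^2$, and even in $\sigma$.
\item[(iii)] $S(m,\sigma)\le S(m,\sigma')+\log(\sigma'/\sigma)$ whenever $0<\sigma\le\sigma'$.
\end{enumerate}
\end{lem}

By (i) and \eqref{eq:zep}, $\Ev(q)=\log Z_{EP}$ at every fixed point. Also by (i), $\Ev$ dominates the variational lower bound
\[
\El(q)=-\sum_i\E_q\phi_i-\KL(q\|\pi)=\log Z-\KL(q\|p).
\]
Let $\El^\star$ be the supremum of $\El$ over Gaussians. We call $q$ \emph{$\delta$-competitive} if
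\[
\Ev(q)\ge\El^\star-\delta .
\]
Any maximizer of $\Ev$ is $0$-competitive. Some such selection is needed without log-concavity, because secondary modes have fixed points of their own \cite{db}.

\section{Behavior of EP in non-parametric models}\label{sec:main}

\subsection{Assumptions}\label{sec:ass}

Fix $M\ge1$ and $0<\kappa\le1$. Constants written $c$ or $C$ are positive, depend only on $M$ and $\kappa$, and may change from line to line.
\begin{enumerate}
\item[(A1)] For every $i$ and $y$, the function $u\mapsto p_i(y|u)$ is bounded and $C^2$, and $-\partial_u^2\log p_i(y|u)\le M$.
\item[(A2)] For every $i$ there is a statistic $\tau_i(y)\in[-1,1]$ whose mean $\mu_i(u)=\int\tau_i(y)p_i(y|u)\,dy$ satisfies
\[
(u-u_i^\star)\big(\mu_i(u)-\mu_i(u_i^\star)\big)\ge\kappa\min\{|u-u_i^\star|^2,|u-u_i^\star|\}\qquad\text{for all }u.
\]
\end{enumerate}

Assumption (A1) is one-sided and is preserved under finite mixtures. It holds for probit and logistic classification, with or without label noise. It also holds for regression with Student, Cauchy or finite Gaussian mixture noise, and for the clutter model of \cite{minka}.

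Assumption (A2) holds for every additive noise law, multimodal or not, and for the clutter model. To see this, take $\tau_i(y)=\tanh(y-u_i^\star)$, whose mean has a positive continuous derivative. It holds for binary data, with $\tau_i(y)=y$, if the link has a positive continuous derivative and the $u_i^\star$ are bounded. We assume nothing about $K$.

\subsection{Accuracy of competitive Gaussians}

\begin{thm}[Dimension-free bound on the EP evidence]\label{thm:main}
Assume (A1) and (A2), and let $t>0$. Each of the following holds with probability at least $1-e^{-t}$:
\begin{align}
\Ev(q)&\le\Lambda_\star-c\,\rho(q)-\tfrac12\KL(q\|\pi)+C\,\Gamma+2t\quad\text{for all Gaussians }q,\label{eq:upper}\\
\El^\star&\ge\Lambda_\star-MR-t.\label{eq:lower}
\end{align}
Hence, with probability at least $1-2e^{-t}$, for all $\delta\ge0$, every $\delta$-competitive Gaussian satisfies
\begin{equation}\label{eq:oracle}
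\rho(q)+\KL(q\|\pi)\le C\,(R+\delta+t).
\end{equation}
\end{thm}

\begin{proof}[Sketch of proof]
Taking $c=q$ in Lemma \ref{lem:S}(i) shows that $e^{S_i}$ is a sub-probability density in $y_i$. EP is therefore a penalized likelihood method. A cavity that depends on $y_i$ shows more: this sub-density is close to the truth only if $q_i$ is both well centered and narrow.

To make the bound uniform in $\Sigma$, we replace $\Sigma$ by a fixed number of draws from $\N(0,\Sigma)$. These draws give most $\sigma_i$ to a small relative error, which suffices by Lemma \ref{lem:S}(ii) and (iii). Finally, (ii) bounds the remaining supremum by a Gaussian integral whose expectation is explicit.
\end{proof}

Several ingredients are borrowed. The use of Hellinger affinities for penalized likelihood goes back to \cite{bc}, and replacing a distribution by a few draws is Maurey's empirical method. The upper bound obtained from $c=q$ is the objective studied in \cite{ligal}. Inequality \eqref{eq:lower} follows the argument of \cite{skf}.

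\subsection{Which fixed points are competitive}

\begin{thm}[Existence of competitive fixed points]\label{thm:exist}
Assume (A1). For any data, $\Ev$ attains its maximum. A maximizer is a fixed point in each of the following cases:
\begin{enumerate}
\item[(a)] all sites are log-concave;
\item[(b)] $\int(1+u^2)\,l_i(u)e^{ru}\,du=\infty$ for all $i$ and all $r\in\R$;
\item[(c)] the maximizer has $v_i<1/M$ for all $i$.
\end{enumerate}
In case (a), moreover, every fixed point is $8M\Gamma$-competitive.
\end{thm}

Case (b) includes label noise, clutter and Cauchy regression. In all three cases the fixed points of largest evidence maximize $\Ev$, so \eqref{eq:oracle} applies to them with $\delta=0$. In case (a), since $\Gamma\le R$, it applies with the same rate to any fixed point. Outside these cases a maximizer still obeys \eqref{eq:oracle}, but some of its cavities may have zero precision.

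\subsection{Exactness}

To compare EP with the posterior itself, we add a smoothness condition.
\begin{enumerate}
\item[(A3)] For every $i$ and $y$, $\log p_i(y|\cdot)$ is $C^3$, with second and third derivatives bounded by $M$ in absolute value.
\end{enumerate}
It holds for Student and Cauchy regression, and for probit and logistic classification with or without label noise.

\begin{thm}[EP is exact when leverages are small]\label{thm:exact}
Assume (A1)--(A3). There is $\epsilon_0>0$, depending only on $M$ and $\kappa$, with the following property. If $\ell\,(R+\log n)\le\epsilon_0$, then with probability at least $1-4e^{-c/\ell}$ a fixed point of largest evidence exists, and each such fixed point $q$ satisfies
\begin{align}
d_{TV}(q,p)&\le C\sqrt{\ell\,d_{\rm eff}},\label{eq:tv}\\
\KL(q\|p)&\le\inf_{q'\ \mathrm{Gaussian}}\KL(q'\|p)+C\,\ell^2d_{\rm eff}.\label{eq:best}
\end{align}
\end{thm}

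\begin{proof}[Sketch of proof]
Small leverages turn the average bound \eqref{eq:oracle} into a bound at every site. Both $q$ and $p$ then concentrate on a convex set where the posterior is strongly log-concave, even though individual sites are not. On that set, a log-Sobolev inequality compares the two.
\end{proof}

In fixed dimension with $\ell=O(1/n)$, \eqref{eq:tv} gives the $n^{-1/2}$ rate of \cite{db}. Inequality \eqref{eq:best} says that no Gaussian, the CGA included, improves on EP by more than $C\ell^2d_{\rm eff}$ in $\KL(\cdot\|p)$. In fixed dimension this margin is $O(n^{-2})$.

\section{Consequences for Gaussian process models}\label{sec:cons}

\subsection{Contraction rates}

Let $f$ have a centered GP prior $\Pi$, and let $u_i=f(X_i)$ and $u_i^\star=f^\star(X_i)$. EP predicts with the process $Q$ that combines $q$ with the prior conditional law of $f$ given $u$. The exact posterior process uses the same conditional law. Divergences between these processes therefore equal those between the laws of $u$.

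\begin{cor}[The prior mass condition suffices]\label{cor:rate}
Assume (A1), (A2) and $\Pi(\|f-f^\star\|_\infty\le\varepsilon_n)\ge e^{-n\varepsilon_n^2}$. Write $e_f=\min\{1,(f-f^\star)^2\}$. With probability at least $1-3e^{-n\varepsilon_n^2}$, every $8M\Gamma$-competitive fixed point satisfies
\[
\E_Q\,\frac1n\sum_ie_f(X_i)\le C\varepsilon_n^2 .
\]
If the inputs are i.i.d.\ with law $P$, then also $\E_Q\int e_f\,dP\le C\varepsilon_n^2$.
\end{cor}

\begin{proof}
By \eqref{eq:R}, $\Gamma\le R\le3n\varepsilon_n^2$. The first claim follows from \eqref{eq:oracle} with $t=n\varepsilon_n^2$ and Jensen's inequality.

For the second, note that $e^{-s}\le1-s/2$ on $[0,1]$. So for each $f$, the variable $\exp(\frac n2\int e_fdP-\sum_ie_f(X_i))$ has mean at most one. Integrate it under $\Pi$, then apply Markov's inequality and the Donsker--Varadhan formula. With probability at least $1-e^{-t}$, all $Q$ satisfy
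\[
\tfrac n2\,\E_Q\int e_fdP\le\E_Q\sum_ie_f(X_i)+\KL(Q\|\Pi)+t .
\]
The right side is bounded by \eqref{eq:oracle}.
\end{proof}

Consider a Mat\'ern prior of smoothness $\alpha>0$ on $[0,1]^D$, and $f^\star\in C^\alpha\cap H^\alpha$. Then $-\log\Pi(\|f-f^\star\|_\infty\le\varepsilon)=O(\varepsilon^{-D/\alpha})$ \cite{vdv11}. Corollary \ref{cor:rate} gives the minimax rate
\[
\varepsilon_n\asymp n^{-\alpha/(2\alpha+D)},
\]
for every design and with no logarithmic factor.

\begin{cor}[Exactness for Mat\'ern priors]
In this Mat\'ern setting, assume (A1)--(A3), a regular grid of inputs and $\alpha>D/2$. With probability tending to one, fixed points of largest evidence exist, and their processes lie within total variation distance $O(n^{-(2\alpha-D)/(4\alpha+2D)})$ of the posterior process.
\end{cor}

\begin{proof}
The reproducing kernel norm $\|\cdot\|_\Pi$ is equivalent to the $H^s$ norm with $s=\alpha+D/2$. The leverage $\ell_i$ is the supremum of $f(X_i)^2$ subject to $\|f\|_\Pi^2+\sum_jf(X_j)^2\le1$. For such $f$, the sampling inequality of \cite{alt} gives
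\[
\|f\|_{L^2}^2\lesssim n^{-1}\sum_jf(X_j)^2+n^{-2s/D}\|f\|_{H^s}^2\lesssim n^{-1}.
\]
The interpolation inequality $\|f\|_\infty\lesssim\|f\|_{L^2}^{1-D/(2s)}\|f\|_{H^s}^{D/(2s)}$ then gives $\ell\lesssim n^{-2\alpha/(2\alpha+D)}$. Since $d_{\rm eff}\le R\lesssim n^{D/(2\alpha+D)}$, Theorem \ref{thm:exact} applies.
\end{proof}

\subsection{Choosing the kernel}

Assume (A1) and (A2). Take $J$ candidate kernels, and an $8M\Gamma_j$-competitive fixed point $q^{(j)}$ for each. Choose $\hat\jmath$ to maximize $\log Z_{EP}^{(j)}-\lambda\Gamma_j$, where $\lambda\ge1$ is at least the constant $C$ of \eqref{eq:upper}. Apply \eqref{eq:upper} to all kernels with $t+\log J$ in place of $t$, and apply \eqref{eq:lower} to the kernel with smallest $R_j$. With probability at least $1-2e^{-t}$,
\[
c\,\rho(q^{(\hat\jmath)})\le(9M+\lambda)\min_jR_j+2\log J+3t .
\]
For fixed $\lambda$, the penalized EP evidence thus attains the best bound in the list, up to a constant factor and an additive $\log J$.

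\subsection{Wide fixed points}

Assumption (A2) is what controls wide fixed points. Identifiability of the true value cannot replace it. Take $d=1$, $a_i=1$ and $u_i^\star=0$. Let the observation be $(j,s)\in\{3,5\}\times\{\pm1\}$, with
\[
p(j,s|u)=\tfrac14\big(1+sf_j(u)\big),\qquad f_j(u)=\eta\,\mathrm{He}_j\big(\sqrt{3/2}\,u\big)e^{-u^2/4}.
\]
Here $\mathrm{He}_j$ is the probabilists' Hermite polynomial and $\eta>0$ is small. Assumptions (A1) and (A3) hold, the Fisher information at $0$ is positive, and $f_3,f_5$ vanish together only at $0$.

Both $f_j$ are orthogonal to $1,u,u^2$ under $\pi$. The prior is therefore a fixed point for every dataset, with $\log Z_{EP}=\Lambda_\star$. Since $Ze^{-\Lambda_\star}$ has mean one and $\El^\star\le\log Z$, this fixed point is $t$-competitive with probability at least $1-e^{-t}$. Yet $\rho(\pi)=n$, while $R=\log(1+n)$.

\section{Conclusion}\label{sec:concl}

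In well-specified latent Gaussian models satisfying (A1) and (A2), competitive EP fixed points contract under the same prior mass condition as the exact posterior. Under (A3) and small leverages, the fixed points of largest evidence are also asymptotically exact. Neither conclusion needs log-concavity or a bound on the dimension.

Three limitations remain. First, we do not show that the iteration converges, or that it finds a competitive fixed point when the sites are not log-concave. Since \eqref{eq:oracle} holds for all Gaussians, it does cover every iterate of a method that increases $\Ev$ from a competitive start. Second, our proofs use correct specification of the likelihood. Third, (A1) excludes sites with a kink, such as the Laplace likelihood, and the Poisson likelihood with exponential link.

\section*{Supplementary information}

\section{Proofs}\label{sec:proofs}

We prove Lemma \ref{lem:S} and Theorems \ref{thm:main}, \ref{thm:exist} and \ref{thm:exact}, in that order. Expectation over the data is written $\E_y$. A function $\Psi$ is \emph{$L$-semiconvex} if $\Psi(z)+\frac L2|z|^2$ is finite and convex.

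\subsection{Proof of Lemma \ref{lem:S}}

(i) A Gaussian $\zeta$ gives the lower bound. For the upper bound, let $h$ be the density of $m+\sigma\zeta$, so that $H(\zeta)-H_0=H(h)-H(q)$. Gibbs' inequality gives
\[
-\E_h\phi+H(h)+\E_h\log c\le\log\int lc .
\]
Also $\E_h\log c\ge\E_q\log c$, because $h$ has the mean of $q$ and no larger variance. Together these give the upper bound. Both are equalities for a hybrid with the moments of $q$, and then $H(q)-H(h)=\KL(h\|q)$.

(ii) For each $\zeta$, the function $-\E\phi(m+\sigma\zeta)+\frac M2\E(m+\sigma\zeta)^2$ is convex in $(m,\sigma)$. So is $\frac M2\sigma^2(1-\E\zeta^2)$. Add the two and the constant $H(\zeta)-H_0$, and take the supremum. It is finite since $S\le\log\sup l$. Replacing $\zeta$ by $-\zeta$ shows evenness.

(iii) Replace $\zeta$ by $\sigma\zeta/\sigma'$. This lowers the entropy by $\log(\sigma'/\sigma)$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

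Put
\[
\psi_i(m,\sigma)=S_i(m,\sigma)+\phi_i(u_i^\star),\qquad \rho_i(m,\sigma)=\min\{1,(m-u_i^\star)^2+\sigma^2\}.
\]
Then $\Ev(q)-\Lambda_\star=\sum_i\psi_i(m_i,\sigma_i)-\KL(q\|\pi)$. The first two lemmas concern one site, so we drop the index.

\begin{lem}[One observation detects bias and spread]\label{lem:gap}
There is $c_0\in(0,1]$, depending only on $\kappa$, such that for all $(m,\sigma)$,
\[
\E_y\,e^{\psi(m,\sigma)}\le1,\qquad\E_y\,e^{\psi(m,\sigma)/2}\le e^{-c_0\rho(m,\sigma)}.
\]
\end{lem}

\begin{proof}
Let $u\sim\N(m,\sigma^2)$. For any real $b$, Lemma \ref{lem:S}(i) with the cavity $\N(m-b\sigma^2,\sigma^2)$ gives
\begin{equation}\label{eq:tilt}
e^{S(m,\sigma)}\le\E_u\big[p(y|u)\,e^{-b(u-m)}\big].
\end{equation}
This also holds for $\sigma=0$. Taking $b=0$ and integrating in $y$ proves the first claim.

Let $\Delta=m-u^\star$, $U=u-u^\star$ and $s^2=\Delta^2+\sigma^2$. We may assume $s>0$. Use \eqref{eq:tilt} with $b=b(y)=\theta(\tau(y)-\mu(u^\star))$, where $\theta>0$. The Cauchy--Schwarz inequality and Hoeffding's lemma give
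\begin{align*}
\big(\E_ye^{\psi/2}\big)^2&\le\int e^{S-b\Delta}\,dy\ \int p(y|u^\star)e^{b\Delta}\,dy
\ \le\ e^{\theta^2\Delta^2/2}\,\E_u\int p(y|u)e^{-bU}dy\\
&\le\E_u\exp\Big(-\theta U\big(\mu(u)-\mu(u^\star)\big)+\tfrac12\theta^2(U^2+\Delta^2)\Big).
\end{align*}
Choose $\theta=\theta_0/\max(1,s)$, so that $\theta s=\theta_0\sqrt\rho$, and let $V=U/s$. Then
\[
\theta\min(U^2,|U|)\ge\theta_0\rho\min(V^2,|V|),\qquad\theta^2(U^2+\Delta^2)\le\theta_0^2\rho\,(V^2+1).
\]
By (A2), and by Jensen's inequality with $\rho\le1$,
\[
\big(\E_ye^{\psi/2}\big)^2\le\Big[\E\exp\Big(-\theta_0\kappa\min(V^2,|V|)+\tfrac12\theta_0^2(V^2+1)\Big)\Big]^{\rho}.
\]
The law of $V$ belongs to the compact family $\{\N(a,1-a^2):|a|\le1\}$. Uniformly over this family, the bracket equals $1-\theta_0\kappa\,\E\min(V^2,|V|)+O(\theta_0^2)$, and $\E\min(V^2,|V|)$ is bounded away from zero. A small $\theta_0$ makes the bracket uniformly less than one.
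\end{proof}

The next lemma lets us replace $\sigma$ by a noisy estimate. Define
\[
\chi(r)=4\log\frac{1+e^{r/2}}2 .
\]
This function is convex, its slope lies in $(0,2)$, and $\chi(r)\ge\max\{-3,\ r,\ 2r-3\}$.

Fix $\eta\in(0,\frac12]$. For $g\sim\N(0,I_k)$, put $\xi=\gamma|g|$ with $\gamma=(1+\eta/2)/\sqrt k$. By the law of large numbers we can choose $k=k(\eta)$ so that
\begin{equation}\label{eq:xi}
\gamma\le1,\qquad\E\xi\ge1,\qquad\E\xi^2\le1+2\eta,\qquad P(1\le\xi\le1+\eta)\ge1-\eta .
\end{equation}

\begin{lem}[A few draws replace the variance]\label{lem:sketch}
For every observation, every $m$ and every $\sigma\ge0$,
\[
\psi(m,\sigma)\le\E_\xi\,\chi\big(\psi(m,\sigma\xi)\big)+7M\eta\min(1,\sigma^2).
\]
\end{lem}

\begin{proof}
By Lemma \ref{lem:S}(ii), $\psi(m,\sigma)+M\sigma^2/2$ is convex and non-decreasing in $\sigma\ge0$. Jensen's inequality and \eqref{eq:xi} give $\psi(m,\sigma)\le\E_\xi\psi(m,\sigma\xi)+M\eta\sigma^2$. Since $\chi(r)\ge r$, this settles the case $\sigma\le1$.

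Let $\sigma>1$ and $r=\psi(m,\sigma)-\eta$. When $1\le\xi\le1+\eta$, Lemma \ref{lem:S}(iii) gives $\psi(m,\sigma\xi)\ge r$. Since $\chi+3$ is non-negative and increasing,
\[
\E_\xi\chi(\psi(m,\sigma\xi))\ge(1-\eta)\chi(r)-3\eta\ge(1-2\eta)r+\eta(2r-3)-3\eta=\psi(m,\sigma)-7\eta.\qedhere
\]
\end{proof}

For $x=(x_1,\dots,x_N)\in(\R^d)^N$, write $a_i\cdot x=(a_i\cdot x_1,\dots,a_i\cdot x_N)$.

\begin{lem}[A maximal inequality]\label{lem:max}
Let $\Psi_i:\R^N\to\R$ be $L$-semiconvex, depend on the data only through $y_i$, and satisfy $\E_ye^{\Psi_i(z)}\le1$ for all $z$. Let $g$ have a fixed, possibly degenerate, Gaussian law on $(\R^d)^N$, and let $\epsilon,t>0$. With probability at least $1-e^{-t}$ over the data, every square-integrable random vector $x$ coupled with $g$ satisfies
\[
\E\sum_i\Psi_i(a_i\cdot x)\le\epsilon\,\E|x-g|^2+\frac N2\log\det\Big(I+\frac L{2\epsilon}G\Big)+t .
\]
The coupling may depend on the data.
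\end{lem}

\begin{proof}
Fix $g$. Put $F(h)=\sum_i\Psi_i(a_i\cdot(g+h))-\epsilon|h|^2$ and $X(g)=\sup_hF(h)$. Let $B=I_N\otimes(2\epsilon I+LG)$. The function $F(h)+\frac12h^TBh$ is convex. So at each $h$ there is a vector $s$ with $F(h+z)\ge F(h)+s\cdot z-\frac12z^TBz$ for all $z$. Exponentiating and integrating in $z$ gives
\[
e^{X(g)}\le\det(B/2\pi)^{1/2}\int e^{F(h)}dh .
\]
By independence, $\E_ye^{F(h)}\le e^{-\epsilon|h|^2}$. Hence $\E_ye^{X(g)}\le\det(I+LG/(2\epsilon))^{N/2}$.

By Jensen's inequality the same bound holds for $\E_y\exp(\E_gX(g))$. Apply Markov's inequality to this variable. The claim follows because $\sum_i\Psi_i(a_i\cdot x)\le X(g)+\epsilon|x-g|^2$ pointwise.
\end{proof}

\paragraph{The upper bound \eqref{eq:upper}.}
Let $T_i(m,\sigma)=s^2/(1+s^2)$, where $s^2=(m-u_i^\star)^2+\sigma^2$. Then $\rho_i/2\le T_i\le\rho_i$. Set $c_1=c_0/4$ and $\eta=c_1/(28M)$, and take $k,\gamma$ from \eqref{eq:xi}. For $m\in\R$ and $z\in\R^k$, define
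\[
\Psi_i(m,z)=\tfrac12\chi\big(\psi_i(m,\gamma|z|)\big)+c_1T_i(m,\gamma|z|).
\]
We check the hypotheses of Lemma \ref{lem:max}. By Lemma \ref{lem:gap},
\[
\E_ye^{\chi(\psi_i)/2}=\tfrac14\E_y\big(1+e^{\psi_i/2}\big)^2\le\tfrac12\big(1+e^{-c_0\rho_i}\big)\le e^{-c_1\rho_i},
\]
so $\E_ye^{\Psi_i}\le1$.

The convex function in Lemma \ref{lem:S}(ii) is non-decreasing in $\sigma\ge0$, so it stays convex under the substitution $\sigma=\gamma|z|$. Thus $\psi_i(m,\gamma|z|)$ is $M$-semiconvex. Composing with $\chi/2$ preserves this, because $\chi/2$ is a supremum of affine functions with slopes in $[0,1]$. The function $z\mapsto|z|^2/(1+|z|^2)$ is $1$-semiconvex in any dimension. Hence $\Psi_i$ is $(M+1)$-semiconvex.

Apply Lemma \ref{lem:max} with $N=k+1$, $\epsilon=1/(8k)$ and $g=(0,g_1,\dots,g_k)$, where the $g_j$ are independent with law $\pi$. Given $q=\N(m,\Sigma)$, take
\[
x=(m,\Sigma^{1/2}g_1,\dots,\Sigma^{1/2}g_k).
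\]
The inequality $(\sqrt\lambda-1)^2\le\lambda-1-\log\lambda$, applied to the eigenvalues of $\Sigma$, gives $\E|x-g|^2\le2k\,\KL(q\|\pi)$. For each $i$, the vector $a_i\cdot x$ has the form $(m_i,z)$, where $\gamma|z|$ has the law of $\sigma_i\xi$. By \eqref{eq:xi}, $\E_\xi T_i(m_i,\sigma_i\xi)\ge\rho_i(m_i,\sigma_i)/4$. With Lemma \ref{lem:sketch} and our choice of $\eta$, this gives
\[
\E\,\Psi_i(a_i\cdot x)\ge\tfrac12\psi_i(m_i,\sigma_i)+\tfrac{c_1}8\rho_i(m_i,\sigma_i).
\]
On the event of Lemma \ref{lem:max}, therefore, all $q$ satisfy
\[
\sum_i\psi_i(m_i,\sigma_i)+\tfrac{c_1}4\rho(q)\le\tfrac12\KL(q\|\pi)+C\Gamma+2t .
\]
Subtracting $\KL(q\|\pi)$ gives \eqref{eq:upper}.

\paragraph{The lower bound \eqref{eq:lower}.}
By (A1), for every real $s$,
\[
1=\E_ye^{\phi_i(u_i^\star)-\phi_i(u_i^\star-s)}\ge\E_ye^{s\phi_i'(u_i^\star)-Ms^2/2}.
\]
So $\phi_i'(u_i^\star)$ is centered and sub-Gaussian with variance proxy $M$. Let $w$ be the minimizer in \eqref{eq:R}, and let $\Delta_i=a_i\cdot w-u_i^\star$. With probability at least $1-e^{-t}$,
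\[
\sum_i\big[\phi_i(a_i\cdot w)-\phi_i(u_i^\star)\big]\le\sum_i\phi_i'(u_i^\star)\Delta_i+\frac M2\sum_i\Delta_i^2\le M\sum_i\Delta_i^2+t .
\]
Take $q=\N(w,(I+MG)^{-1})$ and use $\E_q\phi_i\le\phi_i(a_i\cdot w)+Mv_i/2$. The trace terms cancel, leaving
\[
\El(q)\ge-\sum_i\phi_i(a_i\cdot w)-\tfrac12|w|^2-\tfrac12\log\det(I+MG)\ge\Lambda_\star-MR-t .
\]
This is \eqref{eq:lower}. Together with \eqref{eq:upper} it gives \eqref{eq:oracle}. \qed

\subsection{Proof of Theorem \ref{thm:exist}}

\paragraph{Integration by parts.}
Let $e^{-V}$ be a density with finite variance and $V''\le L$. Then $\E V'=0$ and $\mathrm{Cov}(V'(u),u)=1$. These identities are justified because $uV'(u)$ is bounded above by a quadratic and the boundary terms vanish along a sequence. Since $Lu-V'(u)$ is non-decreasing, the variance is at least $1/L$.

As in \cite{db}, we apply the identities to the hybrids of a fixed point. This gives
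\begin{equation}\label{eq:stein}
\beta_iv_i=\mathrm{Cov}_{h_i}(\phi_i'(u),u),\qquad-(\log\tilde l_i)'(u)=\E_{h_i}\phi_i'+\beta_i(u-m_i).
\end{equation}
It follows that $\inf\phi_i''\le\beta_i\le\sup\phi_i''$, and that
\begin{equation}\label{eq:fp}
\Sigma^{-1}=I+\sum_i\beta_ia_ia_i^T,\qquad m+\sum_ia_i\,\E_{h_i}\phi_i'=0 .
\end{equation}

\paragraph{Maximizers.}
The $S_i$ are continuous and bounded above, and $\KL(\cdot\|\pi)$ has compact sublevel sets among non-degenerate Gaussians. So a maximizer $q$ exists. For $e_2>e_1^2$, let
\[
J_i(e_1,e_2)=\inf\{\E_h\phi_i-H(h):\ \E_hu=e_1,\ \E_hu^2\le e_2\}.
\]
This function is finite, convex and non-increasing in $e_2$. Moreover
\[
-\Ev(q)=\KL(q\|\pi)+\sum_iH(q_i)+\sum_iJ_i(\E_qu_i,\E_qu_i^2).
\]
View this as a function of the moments $(\E_qx,\E_qxx^T)$. The last sum is convex. The remaining terms are smooth, and their gradient is the natural parameter of $q/(\pi\prod_iq_i)$. First-order optimality therefore yields subgradients $(r_i,-b_i/2)$ of the $J_i$, with $b_i\ge0$, such that
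\[
q\propto\pi\prod_iq_i/c_i,\qquad c_i(u)=e^{r_iu-b_iu^2/2}.
\]
Evaluate $J_i$ at the moments of $q_i$. The subgradient inequality says that
\[
\E_h[\phi_i-\log c_i]-H(h)\ge J_i-\E_{q_i}\log c_i
\]
for every density $h$ with finite variance and entropy. Take $h\propto l_ic_i$ on growing intervals. This shows that $\int l_ic_i<\infty$ and $J_i\le\E_{q_i}\log c_i-\log\int l_ic_i$.

The proof of Lemma \ref{lem:S}(i) gives the opposite inequality for every function of the same form with non-negative precision. Use it with $c_i(u)e^{-s(u-z)^2}$, and let $h_i\propto l_ic_i$. We obtain
\[
\E_{h_i}e^{-s(u-z)^2}\ge\exp\big(-s\,\E_{q_i}(u-z)^2\big)\qquad(s>0,\ z\in\R).
\]
Letting $s\downarrow0$ gives $\E_{h_i}(u-z)^2\le\E_{q_i}(u-z)^2$ for all $z$. Hence $h_i$ has mean $m_i$ and variance at most $v_i$. If $b_i>0$, small negative $s$ is also allowed, and the variance equals $v_i$.

It remains to exclude $b_i=0$. In case (b), $h_i$ could then not be a density with finite variance. In case (c), its variance would be at least $1/M>v_i$. In case (a), every $\beta_j=1/v_j-b_j$ is non-negative: this is clear if $b_j=0$, and follows from \eqref{eq:stein} otherwise. Then $\Sigma^{-1}\succ\beta_ia_ia_i^T$, so $\beta_iv_i<1$ and $b_i>0$.

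\paragraph{All fixed points of a log-concave model.}
Consider any fixed point in case (a). We first show that
\begin{equation}\label{eq:negent}
\KL(h_i\|q_i)\le6\beta_iv_i .
\end{equation}
Drop the index and put $\epsilon=\beta v\in[0,1)$. By (F4), $\KL(h\|q)=H(q)-H(h)\le H_0<3/2$. This settles the case $\epsilon\ge1/4$.

Otherwise, shift and scale so that $h$ has mean zero and the cavity has precision one. Write $h=\varphi e^{-U}$, where $\varphi$ is the standard normal density and $U$ is convex. Integration by parts gives $\E_hU'=0$ and $\E_h[uU']=\epsilon$. Let $D_0=\KL(h\|\varphi)=-\E_hU$, which is at least $\KL(h\|q)$. Averaging the tangent lines of $U$ under $h$ gives $U\ge-D_0-\epsilon$. Thus $h/\varphi\le e^{D_0+\epsilon}$.

The function $W(u)=\int_u^\infty U'h$ is non-negative and has integral $\epsilon$. For bounded Lipschitz $f$,
\[
\E_h[f'-uf]=\E_h[fU']=\int f'W .
\]
By (F5), $d_{TV}(h,\varphi)\le2\epsilon$. Now $r\log r-r+1$ is at most $(r-1)\log r$ for $r\ge1$, and at most $1-r$ for $r\le1$. Applying this to $r=h/\varphi$ gives $D_0\le2\epsilon(1+D_0+\epsilon)$. Hence $D_0\le5\epsilon$, which proves \eqref{eq:negent}.

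For any $w\in\R^d$, convexity and \eqref{eq:stein} give
\[
\E_{h_i}\phi_i\le\phi_i(a_i\cdot w)+\beta_iv_i+(m_i-a_i\cdot w)\,\E_{h_i}\phi_i' .
\]
By \eqref{eq:fp}, the last terms sum to $-m\cdot(m-w)$. Since $I\preceq\Sigma^{-1}\preceq I+MG$, we also have
\[
\sum_i\beta_iv_i=\mathrm{tr}(I-\Sigma)\le M\Gamma,\qquad\KL(q\|\pi)\le\tfrac12|m|^2+\tfrac12M\Gamma .
\]
Combining these with Lemma \ref{lem:S}(i) and \eqref{eq:negent},
\[
-\Ev(q)\le\sum_i\phi_i(a_i\cdot w)+\tfrac12|w|^2+8M\Gamma .
\]
Let $w$ be the mean of any Gaussian $q'$. By Jensen's inequality the right side is at most $-\El(q')+8M\Gamma$. Hence $q$ is $8M\Gamma$-competitive. \qed

\subsection{Proof of Theorem \ref{thm:exact}}

Keep the minimizer $w$ of \eqref{eq:R} and $\Delta_i=a_i\cdot w-u_i^\star$. Set
\[
t=\epsilon_0/\ell,\qquad\omega=\kappa^2/(8M),\qquad\Omega=\{x:\ \max_i|a_i\cdot(x-w)|\le\omega\}.
\]
Within the steps, constants do not depend on $\epsilon_0$, which we take as small as needed. Let $q$ be any maximizer of $\Ev$. We work on the two events of Theorem \ref{thm:main} and on the events introduced in steps 1 and 4. Once $\epsilon_0$ is fixed, their intersection has the stated probability.

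\paragraph{Step 1: curvature.}
By (A2) and Pinsker's inequality, $\E_y[\phi_i(u_i^\star+s)-\phi_i(u_i^\star)]\ge\kappa^2s^2/2$ for $|s|\le1$. Letting $s\to0$ gives $\E_y\phi_i''(u_i^\star)\ge\kappa^2$. Apply (F3) to the matrices
\[
\big(\E_y\phi_i''(u_i^\star)-\phi_i''(u_i^\star)\big)A^{-1/2}a_ia_i^TA^{-1/2},
\]
for which we can take $\|\sum B_i\|\le4M^2\ell$. Since $\log d\le\epsilon_0/\ell$, with probability at least $1-e^{-c/\ell}$,
\[
I+\sum_i\phi_i''(u_i^\star)a_ia_i^T\succeq\tfrac34\kappa^2A .
\]
Suppose that $|\theta_i-\phi_i''(a_i\cdot w)|\le M\omega$ for all $i$. By (A3), $|\theta_i-\phi_i''(u_i^\star)|\le2M\omega+M\Delta_i^2/\omega$. Also $\sum_i\Delta_i^2a_ia_i^T\preceq\ell RA\preceq\epsilon_0A$. So all such $\theta_i$ satisfy
\begin{equation}\label{eq:curv}
I+\sum_i\theta_ia_ia_i^T\succeq\tfrac14\kappa^2A .
\end{equation}

\paragraph{Step 2: from sums to maxima.}
Let $B\succeq0$ and $z_i=a_i^TBa_i$. We claim that
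\begin{equation}\label{eq:lev}
\vartheta:=\ell\Big(\|B\|+\sum_i\min(1,z_i)\Big)<1\quad\Longrightarrow\quad\max_iz_i\le\vartheta .
\end{equation}
Indeed, $z_i\le\ell\,\|B^{1/2}AB^{1/2}\|\le\ell\,(\|B\|+\sum_jz_j)\le\vartheta\max(1,\max_jz_j)$.

\paragraph{Step 3: localizing EP.}
Take $B=\E_q(x-w)(x-w)^T$. Since $\lambda\le2+2(\lambda-1-\log\lambda)$ for all $\lambda>0$, we have $\|B\|\le2+4\KL(q\|\pi)+2R$. Also $\sum_i\min(1,z_i)\le2\rho(q)+2R$. By \eqref{eq:oracle} and \eqref{eq:lev},
\[
(m_i-a_i\cdot w)^2+v_i\le C\epsilon_0\qquad\text{for all }i .
\]
By Theorem \ref{thm:exist}(c), $q$ is a fixed point. The fixed points of largest evidence are thus exactly the maximizers of $\Ev$.

Each cavity has precision $1/v_i-\beta_i\ge1/v_i-M>M$, so each hybrid is log-concave. Expand $\phi_i'$ around $m_i$ in \eqref{eq:stein} and use (F4). This gives
\begin{equation}\label{eq:taylor}
|\E_{h_i}\phi_i'-\phi_i'(m_i)|\le Cv_i,\qquad|\beta_i-\phi_i''(m_i)|\le C\sqrt{v_i}.
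\end{equation}
So \eqref{eq:curv} applies with $\theta_i=\beta_i$. By \eqref{eq:fp}, $\Sigma^{-1}\succeq\frac14\kappa^2A$, and therefore $v_i\le C\ell_i$. A Gaussian tail bound and a union bound over sites give $q(\Omega^c)\le e^{-c/\ell}$.

\paragraph{Step 4: localizing the posterior.}
Let $\nu$ be the posterior conditioned on $\Omega^c$. Couple $x\sim\nu$ with $g\sim\pi$ as in (F1), and put
\[
W=\E\Big[|x-g|^2+\sum_i\min\{1,(a_i\cdot x-u_i^\star)^2\}\Big].
\]
Apply Lemma \ref{lem:max} with $N=1$, $\epsilon=1/8$ and $\Psi_i(u)=\frac12\psi_i(u,0)+c_1T_i(u,0)$. Its hypotheses hold by (A1) and Lemma \ref{lem:gap}. On the resulting event,
\[
\log\big(Zp(\Omega^c)\big)=-\E_\nu\sum_i\phi_i-\KL(\nu\|\pi)\le\Lambda_\star-cW+C(\Gamma+t).
\]
Since $\log Z\ge\El^\star$, inequality \eqref{eq:lower} gives
\begin{equation}\label{eq:mass}
\log p(\Omega^c)\le C\epsilon_0/\ell-cW .
\end{equation}

To bound $W$ from below, let
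\[
x'=x-w-A^{-1}g=(x-g)+A^{-1}Gg-w .
\]
We have $\E|A^{-1}Gg|^2\le d_{\rm eff}$, and $a_i\cdot A^{-1}g$ is a centered Gaussian with variance at most $\ell_i$. Therefore
\[
\E\Big[|x'|^2+\sum_i\min\{1,(a_i\cdot x')^2\}\Big]\le C(W+R).
\]
With probability at least $1/2$, $\max_i|a_i\cdot A^{-1}g|\le\omega/2$. In that case $\max_i|a_i\cdot x'|>\omega/2$, because $x\notin\Omega$. By \eqref{eq:lev} with $B=x'x'^T$, the bracket is then at least $\omega^2/(4\ell)$. Since $R\le\epsilon_0/\ell$, it follows that $W\ge c/\ell$. Now \eqref{eq:mass} gives $p(\Omega^c)\le e^{-c/\ell}$.

\paragraph{Step 5: total variation.}
By \eqref{eq:curv}, $-\nabla^2\log p\succeq\frac14\kappa^2A$ on the convex set $\Omega$. By \eqref{eq:stein},
\[
\nabla\log(q/p)=\sum_ia_ie_i(u_i),\qquad e_i(u)=\phi_i'(u)-\E_{h_i}\phi_i'-\beta_i(u-m_i).
\]
By \eqref{eq:taylor} and (A3), $|e_i(u)|\le C\big((u-m_i)^2+v_i\big)$, so $\E_qe_i^2\le Cv_i^2$. Since $G\preceq A$, we have $|A^{-1/2}\sum_ia_ie_i|^2\le\sum_ie_i^2$. Apply (F2) to the two laws conditioned on $\Omega$, using $q(\Omega)\ge1/2$:
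\[
\KL\big(q(\cdot|\Omega)\,\|\,p(\cdot|\Omega)\big)\le C\sum_iv_i^2\le C\,\ell\,d_{\rm eff}.
\]
Pinsker's inequality and steps 3 and 4 give \eqref{eq:tv}, because $e^{-c/\ell}\le C\ell\le C\sqrt{\ell\,d_{\rm eff}}$.

\paragraph{Step 6: comparison with other Gaussians.}
Let $P_i$ be the second-order Taylor polynomial of $\phi_i$ at $m_i$, and let $r_i=\phi_i-P_i$. The density proportional to $q_ie^{P_i}$ is a proper Gaussian, since $Mv_i<1$. Using it in Lemma \ref{lem:S}(i) gives
\[
S_i(m_i,\sigma_i)+\E_q\phi_i\le\log\E_q\exp(\E_qr_i-r_i).
\]
By (A3), $|r_i(u)|\le M\min\{|u-m_i|^3,(u-m_i)^2\}$. Use $e^s\le1+s+s^2e^{|s|}$, with the cubic bound for the square and the quadratic bound in the exponent. Since $Mv_i$ is small, the right side is at most $Cv_i^3$. Summing over sites,
\[
\El(q)\ge\Ev(q)-C\ell^2d_{\rm eff}\ge\El^\star-C\ell^2d_{\rm eff}.
\]
Since $\KL(\cdot\|p)=\log Z-\El(\cdot)$, this is \eqref{eq:best}. \qed

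\end{document}
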